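# On Predicting Automatic Sequences under Adversarial Noise: Streaming Algorithms and Computational Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction of an arbitrary sequence of length $T$, in competition with all $r$-state automata that compute the $t$-th symbol from the digits of $t$. Predictors with polylogarithmic time and memory are known when some automaton is exactly right. We give one that tolerates any amount of adversarial noise. If the best automaton makes $L$ mistakes, our predictor makes at most $(1+\varepsilon)L+\mathrm{poly}(r,\log T)/\varepsilon^3$ mistakes in expectation, using $\mathrm{poly}(r,1/\varepsilon,\log T)$ memory and arithmetic operations per symbol. The guarantee covers both reading directions, weighted automata and linear recurrences, and it also holds for squared error. Under the tensor PCA conjecture, the exponent of $1/\varepsilon$ in the mistake bound is optimal, even among predictors that run in time polynomial in $T$. Finally, we obtain a polynomial-time $(1+\varepsilon)$-competitive predictor for grammar-compressed sequences.

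## 1 Introduction

A sequence is automatic if a finite automaton computes its $t$-th symbol from the digits of $t$. The Thue–Morse, Rudin–Shapiro and paperfolding sequences are examples. They have short descriptions but depend on the past at every time scale, which makes them a basic test case for prediction with long memory. Kosoy (2026) showed that automatic sequences can be predicted with few mistakes and with little time and space. We ask whether this remains possible when the data only approximately follow an automaton.

**Setup.** Fix a base $k\ge2$ and a horizon $T=k^n$, $n\ge1$. In round $t=0,\dots,T-1$, the forecaster announces an estimate $p_t\in[0,1]$ and a guess $a_t\in[0,1]$, and then observes an arbitrary $y_t\in[0,1]$. For $x\in[0,1]^T$, define
$$\mathsf{Mis}(x)=\sum_t(x_t+y_t-2x_ty_t),\qquad \mathsf{Sq}(x)=\sum_t(x_t-y_t)^2 .$$
For binary $y$, $\mathsf{Mis}(a)$ is the expected number of mistakes made by guessing $1$ with probability $a_t$. Constants, including those in $O(\cdot)$, depend only on $k$.

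**Goal.** We want $\mathsf{Mis}(a)\le(1+\varepsilon)\mathsf{Mis}(x)+E$ for every sequence $x$ generated by an $r$-state automaton. The overhead $E$, the memory and the time per round should all be $\mathrm{poly}(r,1/\varepsilon,\log T)$. To our knowledge, it was open whether such an overhead is attainable even in time $\mathrm{poly}(r,1/\varepsilon,T)$.

### 1.1 The Forecaster

A *block of level $j$* is an interval $[ck^j,(c+1)k^j)$ of rounds. For $j\ge1$ it has $k$ children of level $j-1$. We write $w_B$ for the restriction of a sequence $w$ to $B$, and $\Pi_U$ for orthogonal projection onto $U$. The forecaster's errors are $g_t=y_t-p_t$. Given $r\ge1$ and $\varepsilon\in(0,1]$, set
$$\eta=\frac{\varepsilon}{20},\qquad W^*=\lceil76n^2r^2\log(T+1)\rceil,\qquad K=\Big\lceil \frac{C_0n^{10}r^3}{\eta^2}\Big\rceil,\qquad \mathcal S=\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\},$$
where the constant $C_0$ is fixed in Appendix D.

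**The coder.** The subroutine $\mathrm{Coder}(\theta,h)$ compresses a real sequence $w$ in one pass. It maintains *dictionaries*: subspaces $U_j\subseteq\mathbb R^{k^j}$ with $U_j\subseteq U_{j-1}^k$, where $U_{j-1}^k$ consists of the concatenations of $k$ vectors from $U_{j-1}$. It also maintains matrices $N_1,\dots,N_n$. Initially $U_0=\mathbb R$, and $U_j=\{0\}$ and $N_j=0$ for $j\ge1$.

Every block receives a *code*, and some blocks are *marked*. The block $\{t\}$ is unmarked and has code $w_t$. After reading $w_t$, the coder processes the blocks of level $j\ge1$ that end at $t$, in increasing order of $j$. For such a block $B$, let $z$ be the concatenation of its children's codes, and let $e=z-\Pi_{U_j}z$ be its *residual*.

1. If $B$ has a marked child, mark $B$, give it the code $z$, and add $z$ to $U_j$.
2. Otherwise, if $\|e\|^2+\sum_i\operatorname{tr}N_i\le\theta$, *accept* the residual: give $B$ the code $z-e$, and add $ee^\top$ to $N_j$.
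3. Otherwise, $B$ *triggers an update*. Mark $B$, give it the code $z$, and add $z$ to $U_j$. Then, for every $i$, add to $U_i$ the top $h$ eigenvectors of $N_i$, omitting those with eigenvalue zero, and reset $N_i$ to $0$.

**Tests.** A *test* starts with capital $1$ and bets on the errors. A stake $b$ in round $t$ changes its capital by $bg_t$. Stakes are zero unless stated otherwise. We use three kinds of tests.

*Calibration tests.* There are two, with capitals $\alpha_{t+1}=\alpha_t(1-\eta a_tg_t)$ and $\beta_{t+1}=\beta_t(1-\eta p_tg_t)$.

*Block tests.* For each $\theta\in\mathcal S$, run $\mathrm{Coder}(\theta,1)$ on $y$. Stop this coder and its tests if it makes more than $W^*$ updates. There is one test for each $\theta$ and each block $B$.

If $B$ has level $j$, let $\phi_t^\top$, $t\in B$, be the rows of an orthonormal basis matrix of $U_j$ as it stands at the start of $B$. Start from $S=0$ and $V=I/T$. In round $t\in B$, compute $o_t=\phi_t^\top V^{-1}S$.

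- If $|o_t|\le3$, stake $o_t/6$ times the current capital, and afterwards set $\omega_t=g_t^2$.
- Otherwise, stake nothing and set $\omega_t=1$.

Then add $g_t\phi_t$ to $S$ and $\omega_t\phi_t\phi_t^\top$ to $V$.

*Spectral tests.* For each $\Gamma\in\mathcal S$, let $\Delta=\Gamma/K$ and $\lambda=\Delta+k(K+1)$. Divide time into *phases*, each ending as soon as its sum of $g_t^2$ reaches $\Delta$. At the start of a phase, and whenever the open block has ended, *open* the largest block that starts at the current round. The end of a phase closes the open block, even if that block is unfinished.

For $0\le j\le n$, let $g^j_t=g_t$ if the block open in round $t$ has level $j$, and $g_t^j=0$ otherwise. Run $\mathrm{Coder}(\Delta,nK+1)$ on $g^j$. Let $B_1,B_2,\dots$ be the opened blocks of level $j$, let $z_1,z_2,\dots$ be their codes, and put
$$M_c=\exp\Big(\frac1\lambda\sum_{i\le c}z_iz_i^\top\Big)-I .$$
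While $B_c$ is open, test $(\Gamma,j)$ stakes
$$\frac4{\lambda^2}\Big(1+\frac2\lambda\Big)^{-c}\sum_{t'\in B_c,\ t'<t}(M_{c-1})_{tt'}\,g_{t'},$$
where rows and columns are indexed by the rounds of $B_c$. Once the total $\sum_tg_t^2$ exceeds $\Gamma$, all tests and coders for this $\Gamma$ stop, and the coders do not read the last error.

**Prediction.** Let $b_t$ be the total stake of the block and spectral tests, which depends only on the past. Consider the staircase of pairs $(p,a)$,
$$\mathcal C=\big([0,\tfrac12]\times\{0\}\big)\cup\big(\{\tfrac12\}\times[0,1]\big)\cup\big([\tfrac12,1]\times\{1\}\big).$$
Along $\mathcal C$, the function $\alpha_ta+\beta_tp$ increases piecewise linearly from $0$ to $\alpha_t+\beta_t$. Announce the point $(p_t,a_t)\in\mathcal C$ at which it is closest to $b_t/\eta$.

### 1.2 Our Contributions

**Prediction under adversarial noise.** The forecaster meets the goal above with overhead $O(r^6\log^{20}T/\varepsilon^3)$ (Theorem 4.1). Its memory does not grow with the number of corrupted symbols.

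The proof shows that $g$ has little correlation with any comparator $x$. We split $x=\hat y+(x-\hat y)$, where $\hat y$ is the compressed data. The first part lies piecewise in small dictionaries that are known in advance, so the block tests control it. The second part has low rank, and its norm scales with the loss of $x$ and not with $T$, so the spectral tests control it.

**A coder whose errors do not compound.** Compression at one level perturbs the input to the next. A level-by-level analysis therefore loses a factor at each of the $\log_kT$ levels. We instead bound the number of updates by a determinant on the comparator's own column spaces (Lemma B.3).

**Optimality.** With unlimited computation, the overhead against automata is linear in $1/\varepsilon$. Under the tensor PCA conjecture, no polynomial-time forecaster improves on our cubic dependence (Theorem 4.3).

**Grammar-compressed sequences.** A different family of tests competes with all straight-line programs of size $s$. It has overhead $O(s\log^5T/\varepsilon^5)$ and takes $O(T)$ operations per round (Theorem 5.1).

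## 2 Related Work

**Predicting and learning automata.** The closest work is Kosoy (2026), whose time- and space-efficient predictors have mistake bounds in terms of the smallest automaton, or straight-line program, that generates the observed sequence exactly. One can absorb $L$ corruptions into the automaton by adding $O(L\log T)$ states. The memory bound then grows with $L$, and the mistake bound is not of the form $(1+\varepsilon)L$.

Feder, Merhav and Gutman (1992) compete with automata that read the past symbols, which is a different class. Angluin (1987) and Beimel et al. (2000) learn automata and weighted automata from queries, and Ron and Rubinfeld (1995) allow random errors in the answers. Our forecaster cannot make queries, and the errors are adversarial.

**Online matrix prediction.** One can fold the sequence into a nearly square matrix and apply online matrix prediction (Cesa-Bianchi and Shamir, 2011; Hazan, Kale and Shalev-Shwartz, 2012; Foster, Rakhlin and Sridharan, 2018). The resulting regret is a power of $T$ even when $L=0$. The table compares the available guarantees against $r$-state automata.

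| Method | Mistakes | Memory and time per round |
|---|---|---|
| Weighted majority (Littlestone and Warmuth, 1994) | $(1+\varepsilon)L+\tilde O(r/\varepsilon)$ | $r^{O(r)}$ |
| Kosoy (2026), when $L=0$ | $\mathrm{poly}(r,\log T)$ | $\mathrm{poly}(r,\log T)$ |
| Online matrix prediction | $L+\tilde O(\sqrt r\,T^{3/4})$ | $\mathrm{poly}(T)$ |
| Theorem 4.1 | $(1+\varepsilon)L+\tilde O(r^6/\varepsilon^3)$ | $\mathrm{poly}(r,1/\varepsilon,\log T)$ |

**Low-rank representations of sequences.** Agarwal, Alomar and Shah (2020) analyze time series with independent noise through the Page matrix, whose columns are consecutive disjoint windows. We use this representation at all scales, along with their argument that low rank is preserved by sums and products. The resulting notion of rank is the quantized tensor-train rank (Khoromskij, 2011; Oseledets, 2011).

Tensor trains can be computed by sketching (Kressner, Vandereycken and Voorhaar, 2023; Mahankali, Woodruff and Zhang, 2024) or incrementally (Aksoy et al., 2024). These methods approximate entries that have already been seen. Growing a dictionary by leading residual directions, as our coder does, comes from online PCA (Boutsidis et al., 2015; Karnin and Liberty, 2015).

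**Forecasting by passing tests.** Choosing forecasts so that no test gains capital is the defensive forecasting of Vovk, Takemura and Shafer (2005). The step from calibration and small correlation to small loss follows Gopalan et al. (2023). The block tests adapt the quadratic potential of Hazan, Agarwal and Kale (2007) and Abbasi-Yadkori, Pál and Szepesvári (2011). The spectral tests adapt the trace-exponential method of Ahlswede and Winter (2002). Our lower bound is analogous to the barrier for tensor completion found by Barak and Moitra (2016).

## 3 Model

We assume nothing about $y$. Structure is required only of the comparator.

**Definition 3.1 (Rank of a sequence).** For $w\in\mathbb R^T$, the Page matrix $\mathsf P_j(w)\in\mathbb R^{k^j\times k^{n-j}}$ has columns $w_B$, where $B$ ranges over the blocks of level $j$. We set $\operatorname{rk}(w)=\max_{0\le j\le n}\operatorname{rank}\mathsf P_j(w)$.

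**Property 3.2.** The comparator satisfies $x\in[0,1]^T$ and $\operatorname{rk}(x)\le r$.

Let $t_{n-1}\cdots t_0$ be the base-$k$ digits of $t$. A weighted automaton with $r$ states computes $x_t=u^\top A_{t_{n-1}}\cdots A_{t_0}v$ for some $r\times r$ matrices $A_0,\dots,A_{k-1}$ and vectors $u,v$. This includes deterministic automata reading the digits in either direction, and the $k$-regular sequences (Allouche and Shallit, 2003).

**Proposition 3.3.**

(i) A sequence computed by a weighted automaton with $r$ states has rank at most $r$.

(ii) A sequence satisfying a linear recurrence of order $r$ with constant coefficients has rank at most $r$.

(iii) We have $\operatorname{rk}(x+x')\le\operatorname{rk}(x)+\operatorname{rk}(x')$, and the entrywise product of $x$ and $x'$ has rank at most $\operatorname{rk}(x)\operatorname{rk}(x')$. Replacing a suffix by zeros increases the rank by at most one.

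The model therefore also contains sums of harmonics with arbitrary frequencies, polynomial trends, and automatic sequences modulated by these.

## 4 Main Results

### 4.1 Prediction under Adversarial Noise

We count stored real numbers and arithmetic operations. Eigendecompositions and exponentials of symmetric matrices are taken to be exact and to have cubic cost.

**Theorem 4.1.** The forecaster of Section 1.1 is deterministic and uses $\mathrm{poly}(r,1/\varepsilon,\log T)$ memory and operations per round. For every $y\in[0,1]^T$ and every $x$ satisfying Property 3.2,
$$\mathsf{Mis}(a)\le(1+\varepsilon)\,\mathsf{Mis}(x)+O\Big(\frac{r^6n^{20}}{\varepsilon^3}\Big),\qquad \mathsf{Sq}(p)\le(1+\varepsilon)\,\mathsf{Sq}(x)+O\Big(\frac{r^6n^{20}}{\varepsilon^3}\Big).$$

The proof is in Appendices A–D. If an upper bound $L$ on $\mathsf{Mis}(x)$ is known, tuning $\varepsilon$ gives regret $\tilde O(r^{3/2}L^{3/4}+r^6)$.

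**Remark.** If the forecaster is run with $r+1$ in place of $r$, the bounds hold on every prefix. To see this, replace the rest of $x$ and $y$ by zeros and use Proposition 3.3(iii). Hence only an upper bound on the horizon is needed.

### 4.2 Optimality of the Overhead

Tensor PCA was introduced by Montanari and Richard (2014). The following standard conjecture is supported by sum-of-squares and low-degree lower bounds (Hopkins et al., 2017; Kunisky, Wein and Bandeira, 2019).

**Conjecture 4.2 (Tensor PCA).** Fix an integer $q\ge3$ and $\delta>0$. Let $Z\in(\mathbb R^N)^{\otimes q}$ have independent standard Gaussian entries, and let $u$ be uniform on $\{\pm1\}^N$. No randomized $\mathrm{poly}(N)$-time algorithm distinguishes $Z$ from $Z+N^{-q/4-\delta}u^{\otimes q}$ with both error probabilities tending to zero.

**Theorem 4.3.** Assume Conjecture 4.2, and fix $C>0$ and $\kappa<3$. No randomized forecaster that is given $(T,r,\varepsilon)$ and runs in time $\mathrm{poly}(T,r,1/\varepsilon)$ guarantees
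$$\mathbb E\,\mathsf{Mis}(a)\le(1+\varepsilon)\,\mathsf{Mis}(x)+C(r\log T)^C\varepsilon^{-\kappa}$$
for all binary $y$ and all binary $x$ computed by deterministic automata with at most $r$ states. This holds for either reading direction.

The proof is in Appendix E.

## 5 Algorithmic Extension: Grammar-Compressed Sequences

A *straight-line program* of size $s$ is a list of $s$ rules of the form $X\to0$, $X\to1$ or $X\to YZ$, where $Y$ and $Z$ are defined earlier in the list. It generates the expansion of its last symbol. A string with $z$ Lempel–Ziv phrases has a program of size $O(z\log T)$ (Rytter, 2003). Its repetitions need not align with blocks, so Property 3.2 need not hold. We use the following result.

**Balancing (Ganardi, Jeż and Lohrey, 2021).** A string of length $T$ with a program of size $s$ has a program of size $O(s)$ whose derivation tree has at most $H=\lceil C\log T\rceil$ levels, for an absolute constant $C$.

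**Algorithm.** Keep the calibration tests and the prediction rule, and replace the other tests by *lag tests*. Let $\tau=\eta/(8H)$. There is one test for each $f\in\{y,g\}$, lag $1\le\ell<T$ and starting round. From its starting round on, the test stakes $\tau^2f_{t-\ell}$ times its capital, where $f$ vanishes at negative times.

**Theorem 5.1.** This forecaster uses $O(T)$ memory and operations per round. For every $y\in[0,1]^T$, every $s$, and every $x\in\{0,1\}^T$ with a straight-line program of size $s$,
$$\mathsf{Mis}(a)\le(1+\varepsilon)\,\mathsf{Mis}(x)+O(sn^5/\varepsilon^5).$$
The same bound holds with $\mathsf{Sq}(p)$ and $\mathsf{Sq}(x)$.

The proof is in Appendix F.

## 6 Conclusion

Automatic sequences remain predictable with polylogarithmic time and memory under arbitrary corruption, with loss arbitrarily close in ratio to that of the best automaton. Under a standard conjecture, efficiency raises the overhead from $1/\varepsilon$ to $1/\varepsilon^3$.

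We have not optimized the powers of $r$ and $\log T$, and we have not analyzed rounding errors. The exponent $3$ is shown to be optimal for mistakes only, not for squared error. For straight-line programs, both the optimal exponent and the possibility of polylogarithmic memory remain open.

## Appendix A: Helper Lemmas

**Setup, notation.** Fix $y$ and a comparator $x\in[0,1]^T$. In the appendices, $L=\|y-x\|^2$ and $G=\|g\|^2$. Let $\mathcal N$ be the total number of tests. For both forecasters, $\log\mathcal N=O(n)$. We use two elementary facts:
$$\log(1+z)\ge z-z^2\quad\text{for }|z|\le\tfrac12,\tag{1}$$
$$\langle f,d\rangle\le\|\mathsf P_j(f)\|_{\rm op}\sqrt{\operatorname{rk}(d)}\,\|d\|\quad\text{for all }f,d\in\mathbb R^T\text{ and all }j.\tag{2}$$
The second follows from the duality between the operator and nuclear norms.

*Proof of Proposition 3.3.* For (i), split the matrix product between digits $t_j$ and $t_{j-1}$. This factors $\mathsf P_j(x)$ through $\mathbb R^r$. For (ii), write $x_t=u^\top A^tv$ with $A$ the companion matrix, and use $A^{i+ck^j}=A^iA^{ck^j}$. For (iii), matrix rank is subadditive, and it is submultiplicative under entrywise products, as in Agarwal, Alomar and Shah (2020). Zeroing a suffix keeps or zeroes every column of $\mathsf P_j(x)$ except at most one. ∎

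**Lemma A.1.** The capital of every test is at most $\mathcal N$ at all times.

*Proof.* In round $t$ the total capital changes by $(b_t-\eta\alpha_ta_t-\eta\beta_tp_t)g_t$. If the first factor is negative, then $p_t=0$, so $g_t\ge0$. If it is positive, then $p_t=1$, so $g_t\le0$. Hence the total never exceeds its initial value $\mathcal N$.

Each capital is nonnegative. For the spectral tests this is Lemma C.2, whose proof does not use the present lemma. Every other capital is multiplied by at least $1/2$ in each round. ∎

**Lemma A.2.** Suppose $\langle g,x\rangle\le2\eta(L+G)+E$ with $E\ge0$, and put $E'=E+\eta^{-1}\log\mathcal N$. Then
$$\mathsf{Sq}(p)\le(1+\varepsilon)\mathsf{Sq}(x)+3E',\qquad \mathsf{Mis}(a)\le(1+\varepsilon)\mathsf{Mis}(x)+3E'.$$

*Proof.* Apply Lemma A.1 and (1) to the calibration tests. Both $-\langle g,a\rangle$ and $-\langle g,p\rangle$ are then at most $\eta G+\eta^{-1}\log\mathcal N$. Therefore
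$$\max\{\langle g,x-p\rangle,\ \langle g,x-a\rangle\}\le3\eta(L+G)+E'.$$

Since $L=\|g-(x-p)\|^2\ge G-2\langle g,x-p\rangle$, we get $G\le L+0.3\varepsilon(L+G)+2E'$. Rearranging gives $G\le(1+\varepsilon)L+3E'$, which is the first claim.

For the second claim, write
$$\mathsf{Mis}(a)-\mathsf{Mis}(x)=\sum_t(a_t-x_t)(1-2p_t)+2\langle g,x-a\rangle .$$
Every term of the sum is nonpositive because $(p_t,a_t)\in\mathcal C$. The last term is at most $0.3\varepsilon(3L+3E')+2E'\le\varepsilon L+3E'$. Finally, $L\le\mathsf{Mis}(x)$ because $x_t^2\le x_t$ and $y_t^2\le y_t$. ∎

## Appendix B: Analysis of the Coder

**Setup, notation.** Run $\mathrm{Coder}(\theta,h)$ on $w$, with $h\ge1$, and let $W$ be the number of updates. The updates divide the execution into $W+1$ *epochs*. The residuals accepted in one epoch have total squared norm at most $\theta$.

Call a block *examined* if it is processed in case 2 or 3. The marked blocks are exactly the triggers and their ancestors. In particular, there is at most one update per round. Let $w^{[j]}$ be the concatenation of the codes at level $j$, so that $w^{[0]}=w$.

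Dictionaries only grow. The inclusion $U_j\subseteq U_{j-1}^k$ is preserved, and the code of a level-$j$ block lies in $U_j$ once the block has been processed.

**Lemma B.1.** Let $B$ have level $j$ and code $z_B$, and let $U$ be the dictionary $U_j$ at the start of $B$.

(a) We have $\|z_B\|\le\|w_B\|$ and $w_B-z_B\perp U$.

(b) If $B$ is unmarked, then $z_B=\Pi_Uw_B$, and $\|w_B-z_B\|^2$ is the total squared norm of the residuals accepted at $B$ and its descendants.

(c) The level-$j$ blocks examined in one epoch all start after the round of the preceding update. The dictionaries $U_0,\dots,U_j$ do not change from the start of the first of these blocks until the last of them is examined.

(d) Every dictionary has dimension at most $1+(h+1)W$, and $\operatorname{rk}(w^{[n]})$ obeys the same bound. The maximal unmarked blocks partition the rounds, there are at most $1+knW$ of them, and $w^{[n]}_B=z_B$ on each. Moreover, $\|w-w^{[n]}\|^2\le(W+1)\theta$.

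*Proof.* (a) Each acceptance is an orthogonal decomposition. Hence $\|w_B\|^2-\|z_B\|^2$ is the total squared norm of the residuals accepted at $B$ and its descendants. The vector $w_B-z_B$ is the sum of these residuals, each placed in its own block.

By nesting, a vector of $U$ restricted to a level-$i$ sub-block lies in $U_i$ as it stood at the start of $B$. This restriction is therefore orthogonal to the residual of that sub-block.

(b) Dictionaries change only when a marked block is processed. If a marked block ends at a round of $B$, it is nested with $B$. It must be a strict ancestor, because $B$ is unmarked, so it is processed after $B$. Thus $z_B\in U$. Both claims now follow from (a) and its proof.

(c) In the first epoch no dictionary changes before the update. Now consider an epoch that follows an update in round $t$. A block that starts by round $t$ and is processed after that update is a strict ancestor of the trigger, so it is not examined. These ancestors are the only blocks processed in case 1 during the epoch. Each changes only the dictionary of its own level. Those of level at most $j$ end before the next level-$j$ block starts.

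(d) At each level, an update contributes at most $h$ eigenvectors and one marked block. This bounds the dimensions. Since $w^{[n]}\in U_n$, nesting places the columns of $\mathsf P_j(w^{[n]})$ in the final $U_j$. This bounds the rank.

A maximal unmarked block is the root or a child of one of the at most $nW$ marked blocks. Marked blocks concatenate their children's codes without change. The last bound follows by summing (b) over the maximal unmarked blocks. ∎

**Lemma B.2.** We have $W\le n\|w\|^2/\theta$. If $h\ge W+1$, then $\|\mathsf P_i(w^{[i-1]}-w^{[i]})\|_{\rm op}\le2\sqrt\theta$ for every $1\le i\le n$.

*Proof.* In a completed epoch, the residuals of the examined blocks, including the trigger, have total squared norm greater than $\theta$. By Lemma B.1(a), all residuals at one level have total squared norm at most $\|w\|^2$. This bounds $W$.

The nonzero columns of $\mathsf P_i(w^{[i-1]}-w^{[i]})$ are the residuals accepted at level $i$. Write this matrix as $\sum_\ell R_\ell$, where $R_\ell$ retains the columns from epoch $\ell$. Let $H_\ell$ be the span of the eigenvectors of $R_\ell R_\ell^\top$ selected in case 3. For the last epoch, select them by the same rule.

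The space $H_\ell$ lies in the column space of $R_\ell$, and all later residuals at level $i$ are orthogonal to it. So the spaces $H_\ell$ are mutually orthogonal. The matrices $R_\ell$ also occupy disjoint sets of columns. Hence
$$\Big\|\sum_\ell\Pi_{H_\ell}R_\ell\Big\|_{\rm op}^2\le\theta,\qquad \Big\|\sum_\ell(I-\Pi_{H_\ell})R_\ell\Big\|_{\rm op}^2\le\sum_\ell\|(I-\Pi_{H_\ell})R_\ell\|_{\rm op}^2\le\frac{(W+1)\theta}h\le\theta.\qquad∎$$

**Lemma B.3.** Let $w=y$, let $\theta\ge1$, and let $x$ satisfy Property 3.2. Then
$$W\le60n^2r^2\log(T+1)+16nrL/\theta .$$

*Proof.* Put $\mu=\theta/(4nr)$. To a completed epoch, assign the rounds after the preceding update, up to and including the round of its own update. Call the epoch *quiet* if $\sum(y_t-x_t)^2\le\mu/4$ over these rounds. At most $4L/\mu=16nrL/\theta$ completed epochs are not quiet. We count the quiet ones in three steps.

**Step 1. A potential.** Let $\mathcal X_j$ be the column space of $\mathsf P_j(x)$, which has dimension at most $r$. On $\mathcal X_j$, define the quadratic form
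$$q_j(\xi)=\operatorname{dist}(\xi,U_j)^2+\|\xi\|^2/T .$$
This form only decreases as the coder runs, and its eigenvalues lie in $[1/T,1+1/T]$. Hence $\sum_{j=1}^n\log\det q_j$ decreases by at most $nr\log(T+1)$ in total.

**Step 2. A quiet epoch adds a significant direction.** Fix a quiet epoch. By Lemma B.1(b,c), every level-$j$ block $B$ examined in it has residual $(\Pi'-\Pi)y_B$. Here $\Pi'$ and $\Pi$ are the projections onto $U_{j-1}^k$ and $U_j$, and they are the same for all these blocks.

We claim that there are a level $j$ and a unit vector $v$, indexed by these blocks, such that $\zeta=\sum_Bv_By_B$ satisfies
$$(\Pi'-\Pi)\zeta=\sigma u,\qquad\|u\|=1,\qquad\sigma\ge\sqrt\mu,\tag{3}$$
where $u$ belongs to $U_j$ after the update.

If the trigger's residual has squared norm at least $\mu$, let $v$ select the trigger. Otherwise, just before the update, $\sum_i\operatorname{tr}N_i>\theta-\mu\ge3\theta/4$. So $\operatorname{tr}N_j>3r\mu$ for some $j$. The matrix of residuals accepted at this level is within squared Frobenius distance $\mu/4$ of the matrix with columns $(\Pi'-\Pi)x_B$, which has rank at most $r$. Its top singular value $\sigma$ therefore satisfies $r\sigma^2+\mu/4\ge\operatorname{tr}N_j$. Thus $\sigma^2\ge\mu$, and its top singular vectors give (3).

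**Step 3. The potential drops.** By Cauchy–Schwarz and Lemma B.1(b,c),
$$\|(I-\Pi')\zeta\|^2\le\sum_B\|(I-\Pi')y_B\|^2\le\theta,$$
because the middle expression counts lower-level residuals accepted in this epoch. Hence $\|(I-\Pi)\zeta\|^2\le\sigma^2+\theta$.

Let $\xi=\sum_Bv_Bx_B\in\mathcal X_j$. Then $\|\xi\|^2\le T$ and $\|\xi-\zeta\|\le\sigma/2$. Using $1\le\theta\le4nr\sigma^2$, we have, before the update,
$$q_j(\xi)\le2(\sigma^2+\theta)+\sigma^2/2+1\le15nr\sigma^2 .$$

The vector $u$ is orthogonal to the old $U_j$ and lies in the new one. Also $\langle u,\xi\rangle\ge\sigma/2$. The update therefore lowers $q_j(\xi)$ by at least $\sigma^2/4$.

It follows that all eigenvalues of the new form relative to the old one are at most $1$, and one of them is at most $1-1/(60nr)$. So $\log\det q_j$ drops by at least $1/(60nr)$. By Step 1, there are at most $60n^2r^2\log(T+1)$ quiet epochs. ∎

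## Appendix C: Analysis of the Tests

### C.1 Block Tests

**Lemma C.1.** Fix $\theta\in\mathcal S$ whose coder is never stopped. Let $m=1+2W^*$ and $A=12\log\mathcal N+16m\log(T+1)$. Every unmarked block $B$, with code $z_B$, satisfies
$$\langle g_B,z_B\rangle\le\sqrt{A\,\big(2\|g_B\|^2+2\|y_B-z_B\|^2+A\big)} .$$

*Proof.* Consider the test for $(\theta,B)$, and let $Q=S^\top V^{-1}S$. In round $t$, put $\psi_t=\phi_t^\top V^{-1}\phi_t$, with $V$ taken before its update, and put $\chi_t=\omega_t\psi_t/(1+\omega_t\psi_t)$. By the Sherman–Morrison formula, $Q$ increases by
$$\frac{2g_to_t+g_t^2\psi_t-\omega_to_t^2}{1+\omega_t\psi_t}\le(1-\chi_t)(2g_to_t-\omega_to_t^2)+\chi_t,$$
where we used $g_t^2\le\omega_t$. If $|o_t|\le3$, this is at most $2g_to_t-g_t^2o_t^2+16\chi_t$. If $|o_t|>3$, it is at most $-3+4\chi_t$.

The basis is orthonormal and has at most $m$ columns, so the final $V$ is at most $(1+1/T)I$. The matrix determinant lemma gives
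$$\sum_t\chi_t\le\sum_t\log(1+\omega_t\psi_t)\le m\log(T+1).$$
By Lemma A.1 and (1),
$$\sum_{t:\,|o_t|\le3}(2g_to_t-g_t^2o_t^2)\le12\sum_{t:\,|o_t|\le3}\log(1+g_to_t/6)\le12\log\mathcal N .$$
At the end of $B$ we thus have $Q+3\,\#\{t:|o_t|>3\}\le A$. In particular, $Q\le A$ and $\sum_t\omega_t\le\|g_B\|^2+A/3$.

By Lemma B.1(b), the entries of $z_B$ are $z_t=\phi_t^\top v$ for some $v$ with $\|v\|^2\le T$. Hence $\langle g_B,z_B\rangle=v^\top S\le\sqrt{Q\,v^\top Vv}$. Since $z_t^2\le2+2(z_t-y_t)^2$,
$$v^\top Vv\le1+\sum_t\omega_tz_t^2\le1+2\|g_B\|^2+\tfrac23A+2\|y_B-z_B\|^2 .$$
The claim follows because $A\ge3$. ∎

### C.2 Spectral Tests

Fix $(\Gamma,j)$. Put $\rho=1+2/\lambda$ and $\Psi_c=\lambda+\operatorname{tr}M_c$.

**Lemma C.2.** The capital of test $(\Gamma,j)$ is always nonnegative. When $B_c$ has just been coded, the capital is at least $\rho^{-c}\Psi_c/\lambda$.

*Proof.* We use induction on $c$. The bound holds for $c=0$. Write $M=M_{c-1}\succeq0$, $z=z_c$ and $\gamma=g^j_{B_c}$. The entries of $\gamma$ lie in $[-1,1]$, and its nonzero entries come from one phase. So $\|z\|^2\le\|\gamma\|^2\le\Delta+1\le\lambda$.

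The range of $M$ is spanned by earlier codes, so it lies in $U_j$ at the start of $B_c$. By Lemma B.1(a),
$$z^\top Mz=\gamma^\top M\gamma\le\operatorname{tr}M+2F,\qquad\text{where }F=\sum_{t'<t}M_{tt'}\gamma_t\gamma_{t'} .$$

Since $\|z\|^2\le\lambda$, we have $\exp(zz^\top/\lambda)\preceq I+2zz^\top/\lambda$. The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$. It gives
$$\Psi_c\le\Psi_{c-1}+\frac2\lambda z^\top(I+M)z\le\rho\,\Psi_{c-1}+\frac4\lambda F .$$
The capital changes by exactly $4\lambda^{-2}\rho^{-c}F$ during $B_c$. This proves the inductive step.

Finally, $M\succeq0$, so every partial sum of $F$ over an initial segment of $B_c$ is at least $-\frac12\operatorname{tr}M$. Throughout $B_c$, the capital is therefore at least $\rho^{-c}\big(\rho\Psi_{c-1}-2\operatorname{tr}M/\lambda\big)/\lambda\ge0$. This also covers the case in which the test stops during $B_c$. ∎

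**Lemma C.3.** Suppose $K\le T$. For every $d\in\mathbb R^T$,
$$\langle g,d\rangle\le O(n^2)\sqrt{G/K+K}\,\sqrt{\operatorname{rk}(d)}\,\|d\| .$$

*Proof.* Let $\Gamma$ be the smallest element of $\mathcal S$ with $\Gamma\ge G$. Then $\Gamma\le1+2G$, its tests never stop, and there are at most $K+1$ phases.

Within a phase, the levels of the opened blocks do not decrease, and each level occurs at most $k$ times. So at most $k(K+1)\le\lambda$ blocks of level $j$ are opened, and $\rho^c\le e^2$ throughout. Lemmas A.1 and C.2 give $\Psi_c\le e^2\lambda\mathcal N$.

Unopened blocks of level $j$ have code $0$. Therefore, with $c$ the number of opened blocks,
$$\big\|\mathsf P_j\big((g^j)^{[j]}\big)\big\|_{\rm op}^2=\Big\|\sum_{i\le c}z_iz_i^\top\Big\|_{\rm op}\le\lambda\log(1+\operatorname{tr}M_c)=O(n\lambda).$$

By Lemma B.2, the coder on $g^j$ makes at most $n\Gamma/\Delta=nK$ updates. The second part of that lemma then bounds the operator norm of $\mathsf P_i\big((g^j)^{[i-1]}-(g^j)^{[i]}\big)$ by $2\sqrt\Delta$. Now write
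$$g=\sum_{j=0}^n\Big[(g^j)^{[j]}+\sum_{i=1}^j\big((g^j)^{[i-1]}-(g^j)^{[i]}\big)\Big].$$
Apply (2) to each term at its own level, and use $\Delta\le\lambda=O(G/K+K)$. ∎

## Appendix D: Proof of Theorem 4.1

If $K>T$, the loss bounds are trivial, because both losses are at most $T$. We assume $K\le T$ in Steps 1–3.

**Step 1. Decomposing the comparator.** Let $\theta$ be the smallest element of $\mathcal S$ with $\theta\ge L/r$. Then $\theta\le1+2L/r$. By Lemma B.3, its coder makes at most $W^*=O(n^3r^2)$ updates, so it is never stopped.

Let $\hat y=y^{[n]}$ and $d=x-\hat y$. Lemma B.1(d) gives
$$\|y-\hat y\|^2,\ \|d\|^2=O\big(n^3r(L+r)\big),\qquad\operatorname{rk}(d)=O(n^3r^2).\tag{4}$$
It also shows that there are $J=O(n^4r^2)$ maximal unmarked blocks.

**Step 2. Bounding $\langle g,\hat y\rangle$.** Sum Lemma C.1 over these blocks and apply Cauchy–Schwarz. Since $JA=O(n^8r^4)$, (4) and the AM–GM inequality give
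$$\langle g,\hat y\rangle\le\sqrt{JA}\,\sqrt{2G+2\|y-\hat y\|^2+JA}\le\eta(L+G)+O(n^{11}r^5/\eta).$$

**Step 3. Bounding $\langle g,d\rangle$.** By Lemma C.3 and (4), there is a constant $C_1$, independent of $K$, such that
$$\langle g,d\rangle\le C_1n^5r^{3/2}\sqrt{(L+r)(G/K+K)} .$$
Set $C_0=C_1^2$, so that $C_1n^5r^{3/2}\le\eta\sqrt K$. Then
$$\langle g,d\rangle\le\eta\sqrt{(L+r)(G+K^2)}\le\eta(L+G)+O(n^{20}r^6/\eta^3).$$
Adding Steps 2 and 3 and applying Lemma A.2 proves both loss bounds.

**Step 4. Time and memory.** There are $O(n^2)$ coders. By the stopping rules and Lemmas B.1(d) and B.2, all dictionaries have dimension at most $m'=O(W^*+n^2K^2)$.

Store an orthonormal basis of $U_j$ by its coordinates in the basis of $U_{j-1}^k$. New basis vectors are appended, and old coordinates are padded with zeros. In the same coordinates, store $N_j$ and the at most $k$ codes per level whose parent is unfinished. Every operation of the coder then involves matrices of order $O(m')$.

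A row $\phi_t^\top$ of the basis matrix of $U_j$ is a product of $j$ stored submatrices, selected by the digits of $t$. The basis at the start of a block is an initial segment of the current basis.

At any time, $O(n^2)$ tests are active. A block test stores $S$, $V$ and its capital. A spectral test stores $\sum_iz_iz_i^\top$ and $M_{c-1}$ in the coordinates of $U_j$, together with the running sum $\sum_{t'<t}g_{t'}\phi_{t'}$ over the open block. These determine its stake. Tests that have finished or not yet started need no storage. Memory and work per round are therefore $\mathrm{poly}(n,m')$. ∎

## Appendix E: Proof of Theorem 4.3

Suppose such a forecaster exists. We may assume $\kappa\ge0$. Choose an integer $q\ge5$ with $q(3-\kappa)/4>C+4$. Let $Y$ be an instance of Conjecture 4.2 with $\delta=1$, and put $\nu=N^{-q/4-1}$.

**The reduction.** Let $k^b$ be the largest power of $k$ that is at most $N$. Keep the first $k^b$ coordinates in each mode, and set $T=k^{bq}=\Theta(N^q)$. Identify $t$ with a tuple $(i_1,\dots,i_q)$ by splitting its digits into $q$ groups of length $b$. Let $y_t=\mathbf 1\{Y_{i_1\cdots i_q}>0\}$.

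Run $T$ independent copies of the forecaster on $y$, with $r=2N$ and $\varepsilon=\nu/10$. Let $\bar M$ be the average of their values of $\mathsf{Mis}(a)$. Declare that a spike is present if $\bar M<T/2-\nu T/8$. This takes time $\mathrm{poly}(N)$. Since $q\ge5$, we have $\sqrt T=o(\nu T)$.

**Without a spike.** The $y_t$ are independent fair bits. For each copy, $\mathsf{Mis}(a)-T/2$ is a sum of $T$ martingale differences bounded by $1$. Thus $\bar M$ has mean $T/2$ and variance at most $T$. The error probability tends to zero by Chebyshev's inequality.

**With a spike.** Let $x_t=\mathbf 1\{u_{i_1}\cdots u_{i_q}=1\}$. An automaton computes $x$, in either direction, by storing the sign so far and the digits read in the current group. It needs at most $2N$ states.

Given $u$, the events $y_t\ne x_t$ are independent. Each has the probability that a standard Gaussian is below $-\nu$, which is at most $1/2-\nu/3$ for large $N$. So with probability tending to one,
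$$(1+\varepsilon)\,\mathsf{Mis}(x)\le T/2-\nu T/4 .$$
The assumed overhead, divided by $\nu T$, is
$$O\big((N\log N)^C\,N^{1+\kappa-q(3-\kappa)/4}\big)=o(1),$$
where the implied constant may depend on $C$ and $q$. Given $Y$, the variance of $\bar M$ is at most $T$. Hence $\bar M\le T/2-\nu T/4+o(\nu T)$ with probability tending to one.

Both error probabilities vanish, which contradicts Conjecture 4.2. ∎

## Appendix F: Proof of Theorem 5.1

**Setup, notation.** Take a balanced program for $x$, with $s'=O(s)$ rules. Put
$$\Lambda=\log\mathcal N,\qquad D=L+G,\qquad\Delta=\tau^2D/s'+\Lambda/\tau^4 .$$
Each node of the derivation tree covers an interval $I$ of rounds. Call the node *light* if $\|g_I\|^2+\|y_I-x_I\|^2\le\Delta$.

Let $I$ be light, let $I'$ be an earlier interval of the same length, and let $f\in\{y,g\}$. Lemma A.1 and (1), applied to the corresponding lag test, give
$$\langle g_I,f_{I'}\rangle\le\tau^2\|g_I\|^2+\Lambda/\tau^2\le2\tau^2\Delta.\tag{5}$$

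**Step 1. A partition.** For each symbol that has a light occurrence, call the leftmost such occurrence its *reference*. Starting from the root, split every non-leaf node that is a reference or is not light. There are at most $s'+HD/\Delta$ splits. We obtain $J\le2s'+HD/\Delta$ pieces. Each is a single round or a light occurrence that is not a reference.

**Step 2. The pieces of one symbol.** Let $I_1,\dots,I_q$ be the pieces of length greater than one that carry a symbol $X$, and let $I_0$ be its reference. These intervals are disjoint, $I_0$ comes first, and $x_{I_c}=x_{I_0}$ for all $c$.

Put $G_X=\sum_{c=1}^q\|g_{I_c}\|^2$. By (5), $\|\sum_{c=1}^qg_{I_c}\|^2\le G_X+2q^2\tau^2\Delta$. Using (5) again, together with $\|x_{I_0}-y_{I_0}\|^2\le\Delta$, we get
$$\sum_{c=1}^q\langle g_{I_c},x_{I_c}\rangle=\sum_{c=1}^q\langle g_{I_c},y_{I_0}\rangle+\Big\langle\sum_{c=1}^qg_{I_c},\,x_{I_0}-y_{I_0}\Big\rangle\le\sqrt{\Delta G_X}+2q\tau\Delta .$$

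**Step 3. Summing.** A single round contributes at most $1\le2\tau\Delta$ to $\langle g,x\rangle$. By Cauchy–Schwarz and the AM–GM inequality,
$$\langle g,x\rangle\le\sqrt{s'\Delta G}+2\tau\Delta J\le\Big(\frac\eta2+7\tau H\Big)D+O\Big(\frac{s'\Lambda}{\eta\tau^4}\Big)\le2\eta(L+G)+O\Big(\frac{sn^5}{\varepsilon^5}\Big).$$
Lemma A.2 gives both loss bounds.

For each pair $(f,\ell)$, all tests that have started stake the same fraction of their capital. It is enough to store their total capital, so each round takes $O(T)$ memory and operations. ∎
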